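# Kernel Stein Discrepancy for Markov Chains without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain Monte Carlo (MCMC) is the standard way to sample from unnormalized densities, and the kernel Stein discrepancy (KSD) is a standard way to check its output. However, the guarantees for KSD estimators and tests assume independence or a rate of mixing, which a user of MCMC can rarely verify. We show that no rate of mixing is needed. It suffices that the transitions from nearby points overlap, a condition that can be checked from the update rule. For such chains, reversible or not, we prove that the Stein feature map is the divergence of a pointwise bounded flow along the transitions. This yields a $\sqrt n$-rate with explicit constants and a test of a sampler's correctness that is valid for every run length and every starting point. It also yields the asymptotic validity of the Nyström wild bootstrap under a second-moment condition. A matching lower bound shows that, for random-walk Metropolis and the Metropolis-adjusted Langevin algorithm with small step size $\sigma$, the expected squared KSD has exact order $d/(n\sigma^2)$, however slowly the chain mixes.

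## 1 INTRODUCTION

The kernel Stein discrepancy (KSD; Chwialkowski et al., 2016; Liu et al., 2016; Gorham and Mackey, 2017) compares a sample with a target known only up to normalization. One of its main purposes is to decide whether a Markov chain Monte Carlo (MCMC) sampler has the intended invariant law. MCMC runs are long, so the quadratic cost of KSD is an obstacle. Kalinke et al. (2025), the starting point of this work, name this application first and reduce the cost by a Nyström approximation.

The theory does not reach this application. Kalinke et al. (2025, 2026) assume independent samples and a sub-Gaussian feature map. For dependent samples, Chwialkowski et al. (2016), building on Leucht and Neumann (2013), justify the quadratic-time wild bootstrap under a Lipschitz Stein kernel, fourth moments of the features, and $\tau$-mixing with $\sum_t t^2\sqrt{\tau(t)}<\infty$. Other analyses of kernel discrepancies along Markov chains use geometric ergodicity (Riabiz et al., 2022) or a spectral gap (Kachaiev et al., 2026). For multimodal targets the resulting constants can be exponentially large, and for heavy-tailed targets the assumptions can fail. Finite-sample tests exist for independent data (Martinez-Taboada and Ramdas, 2025) and for transition matrices (Sethi et al., 2026). The Monte Carlo tests of Besag and Clifford (1989) and Barber and Ramdas (2026) need no mixing, but they simulate a chain already known to be correct.

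We replace mixing by the one-step *overlap*, or *close coupling*, condition (Lovász, 1999; Andrieu et al., 2024). This condition is normally combined with an isoperimetric or Poincaré inequality for the target to bound the mixing time; see arXiv:2612.42881 for a recent approach. We show that for Stein features it suffices on its own.

For the Langevin *diffusion*, it is classical that functions in divergence form have bounded asymptotic variance regardless of mixing (Kipnis and Varadhan, 1986; Lyons and Zheng, 1988). The Fisher information bounds of Balasubramanian et al. (2022) for its Euler scheme are related. In those cases the Stein operator comes from the generator of the dynamics. In our setting the two are unrelated, and connecting them is the main technical step.

Our **contributions** are the following.

1. We represent the Stein feature map as the divergence of a bounded flow along the chain (Theorem 1).
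2. We prove $\sqrt n$-rates for KSD and Nyström-KSD that involve no mixing quantity (Theorem 2, Corollary 1). They give, to our knowledge, the first finite-sample KSD test of a sampler from one arbitrarily initialized trajectory (Corollary 2).
3. We prove that the Nyström wild bootstrap is valid without a mixing rate, reversibility, sub-Gaussianity, or spectral decay (Theorem 3).
4. We give matching lower bounds. For common samplers they show that KSD measures the step size and not the speed of mixing (Theorem 4, Corollary 3).

Section 2 fixes notation, Section 3 states the problem, Section 4 contains the results, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 NOTATIONS

The Euclidean norm is $|\cdot|$, the standard basis of $\mathbb R^d$ is $(\mathbf u_i)$, and $\mathbb B(x,r)$ is an open ball. For $D\subseteq\mathbb R^d$, let $D^\delta=\bigcup_{x\in D}\mathbb B(x,\delta)$. We write $t_+=\max(t,0)$, and $a\asymp b$ means that $a/b$ lies between two positive absolute constants. Total variation is $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. The gradient of a Lipschitz function is set to zero where it does not exist.

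The kernel $k$ on $\mathbb R^d$ has reproducing kernel Hilbert space $\mathcal H_k$, and $x\mapsto k(\cdot,x)\in\mathcal H_k$ is assumed to be continuously differentiable. The separable product space $\mathcal H=\mathcal H_k^d$ has norm $\|\cdot\|$. For an $\mathcal H$-valued random variable, $\|Y\|_2^2=\mathbb E\|Y\|^2$.

## 3 PROBLEM FORMULATION

Let $\mathbb P$ be the target. We observe a Markov chain $X_1,\dots,X_n$ with transition kernel $K$ and invariant law $\mathbb Q$. The laws $\mathbb P$ and $\mathbb Q$ have positive, continuously differentiable densities $p$ and $q$ on $\mathbb R^d$. The goal is to test $H_0:\mathbb Q=\mathbb P$.

The Stein operator, feature map, kernel, and discrepancy are
$$T_pf=\langle\nabla\log p,f\rangle+\operatorname{div}f,\qquad \xi_p(x)=k(\cdot,x)\nabla\log p(x)+\nabla_xk(\cdot,x),$$
$$h_p(x,y)=\langle\xi_p(x),\xi_p(y)\rangle,\qquad S_p(\mathbb Q)=\|\mathbb E_{\mathbb Q}\,\xi_p(X)\|.$$
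For $f\in\mathcal H$, one has $T_pf(x)=\langle f,\xi_p(x)\rangle$. The same definitions apply with $q$ in place of $p$.

Draw $m$ landmarks $\tilde X_j$ uniformly with replacement from the trajectory, and let $\Pi_m$ project onto the span of the $\xi_p(\tilde X_j)$. The quadratic-time and Nyström estimators are
$$\hat S_p=\Big\|\frac1n\sum_{t=1}^n\xi_p(X_t)\Big\|,\qquad \tilde S_p=\Big\|\Pi_m\frac1n\sum_{t=1}^n\xi_p(X_t)\Big\|\le\hat S_p .$$
The latter costs $\mathcal O(mn+m^3)$ (Kalinke et al., 2025, Lemma 1 and Remark 1).

A trajectory says nothing about a mode that it has not visited. Without mixing, the natural estimand is therefore the score mismatch on the visited region,
$$G_n=\Big\|\frac1n\sum_{t=1}^nk(\cdot,X_t)\,\nabla\log\frac pq(X_t)\Big\| .$$
Under $H_0$, $G_n=0$. Since $\xi_p(x)-\xi_q(x)=k(\cdot,x)\nabla\log\frac pq(x)$,
$$|\hat S_p-G_n|\le\hat S_q. \tag{1}$$
Under either hypothesis, the task is thus to bound the KSD of a chain with respect to its own invariant law.

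## 4 PROPOSED MIXING-FREE ANALYSIS

We give the flow representation in Section 4.1, estimation guarantees in Section 4.2, tests in Section 4.3, and lower bounds in Section 4.4.

### 4.1 The Flow Representation

**Assumption 1 (Overlap).** There are $\delta>0$ and a Borel function $\varepsilon:\mathbb R^d\to(0,1]$ such that
$$\mathrm{TV}\big(K(x,\cdot),K(y,\cdot)\big)\le1-\varepsilon(x)\qquad\text{whenever }|x-y|\le\delta .$$

Our bounds are expressed through
$$v(x)=h_q(x,x)+\frac{d\,k(x,x)}{\delta^2},\qquad V=\mathbb E_{\mathbb Q}\frac{v(X)}{\varepsilon(X)} .$$

**Example 1 (Applicability of Assumption 1).** Let $Z\sim\mathcal N(0,I_d)$.

(a) Independent sampling satisfies the assumption with $\varepsilon=1$ and any $\delta$.

(b) Every Metropolis–Hastings chain with a positive continuous proposal density satisfies it for any $\delta$, with $\varepsilon$ bounded below on bounded sets. Indeed, its accepted moves have a positive continuous density.

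(c) Let $s=\nabla\log p$ be $L$-Lipschitz and $\sigma^2\le1/(8Ld)$. Random-walk Metropolis (RWM) proposes $x+\sigma Z$, and the Metropolis-adjusted Langevin algorithm (MALA) proposes $x+\frac{\sigma^2}2s(x)+\sigma Z$. By Lemma B.5, both satisfy the assumption with
$$\delta=\frac\sigma4,\qquad\varepsilon(x)=\frac16\exp\Big(-\frac{|s(x)|^2}{64Ld}\Big). \tag{2}$$

(d) Stochastic gradient Langevin dynamics moves to $x+\frac{\sigma^2}2\hat s(x,\zeta)+\sigma Z$, with independent noise $\zeta$. If $\mathbb E|\hat s(x,\zeta)-\hat s(y,\zeta)|\le|x-y|/\sigma^2$, it satisfies the assumption with $\delta=\sigma/2$ and $\varepsilon=1/2$. This follows by conditioning on $\zeta$ and using
$$\mathrm{TV}\big(\mathcal N(a,\sigma^2I_d),\mathcal N(b,\sigma^2I_d)\big)\le\frac{|a-b|}{\sigma\sqrt{2\pi}}. \tag{3}$$

Let $(X_0,X_1)$ have law $\Lambda(dx,dy)=\mathbb Q(dx)K(x,dy)$. A *flow* is a scalar or $\mathcal H$-valued function $J\in L^2(\Lambda)$. Its *divergence* is its outflow minus its inflow:
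$$\partial J=J^+-J^-,\qquad J^+(x)=\mathbb E[J(X_0,X_1)\mid X_0=x],\quad J^-(x)=\mathbb E[J(X_0,X_1)\mid X_1=x].$$

**Theorem 1 (Flow representation).** Let Assumption 1 hold. For a Lipschitz function $\chi:\mathbb R^d\to[0,1]$, put
$$\xi^\chi(x)=\chi(x)\xi_q(x)+k(\cdot,x)\nabla\chi(x),\qquad w(x)=2\|\xi^\chi(x)\|+\frac{2\chi(x)\sqrt{d\,k(x,x)}}{\delta}.$$
If $\mathbb E_{\mathbb Q}[w^2/\varepsilon]<\infty$, there is an $\mathcal H$-valued flow $J$ such that, almost everywhere,
$$\partial J=\xi^\chi,\qquad\|J(x,y)\|\le\frac{w(x)}{\varepsilon(x)},\qquad\int\|J(x,y)\|^2K(x,dy)\le\frac{w(x)^2}{\varepsilon(x)}. \tag{4}$$
In particular, taking $\chi\equiv1$: if $V<\infty$, then $\xi_q=\partial J$ with $\|J\|_2^2\le8V$.

The usual route to limit theorems for Markov chains solves a Poisson equation, whose solution is controlled through the mixing time. Theorem 1 replaces that solution by an object bounded by local quantities. The cutoff $\chi$ lets us handle unbounded Stein kernels without tail assumptions.

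### 4.2 Guarantees

For a nonempty bounded Borel set $D$, let
$$v_D=\sup_{D^\delta}v,\qquad\varepsilon_D=\inf_{D^\delta}\varepsilon,\qquad\Delta_D=\sup_{x\in D}\Big(\log\frac{\mathbb Q(D)}{\mathbb Q(\mathbb B(x,\delta))}\Big)_+ .$$
When $\varepsilon_D>0$, define for $\alpha\in(0,1)$
$$c_n^q(D,\alpha)=23\sqrt{\frac{v_D}{\varepsilon_D\,n}\Big(\Delta_D+\log\frac{12}{\varepsilon_D\,\alpha}\Big)} .$$

**Theorem 2 (Mixing-free consistency).** Let Assumption 1 hold and $n\ge1$.

(a) If $X_1\sim\mathbb Q$, then
$$\mathbb E(\hat S_p-G_n)^2\le\mathbb E\hat S_q^2\le\frac{32V}n .$$

(b) For every initial distribution, every $D$ as above with $\varepsilon_D>0$, and every $\alpha\in(0,1)$,
$$\Pr\big(X_1,\dots,X_n\in D\ \text{ and }\ \hat S_q>c_n^q(D,\alpha)\big)\le\alpha .$$

**Corollary 1 (Consistency of Nyström-KSD).** Let Assumption 1 hold, $V<\infty$, and $X_1\sim\mathbb Q$.

(a) Under $H_0$, $\mathbb E\tilde S_p^2\le32V/n$ for every $m$.

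(b) If $\mathbb E_{\mathbb Q}h_p(X,X)<\infty$ and $S_p(\mathbb Q)>0$, then $G_n\to S_p(\mathbb Q)$ almost surely and $\tilde S_p-G_n=\mathcal O_P(n^{-1/2}+m^{-1})$. Hence $m\asymp\sqrt n$ gives the $\sqrt n$-rate in time $\mathcal O(n^{3/2})$.

### 4.3 Testing a Sampler

Fix nonempty bounded Borel sets $D_1\subseteq D_2\subseteq\cdots$ with union $\mathbb R^d$, and put $\alpha_j=\alpha/(j(j+1))$. Let $\hat\jmath$ be the first index for which $D_j$ contains the trajectory.

**Corollary 2 (Finite-sample test).** Fix $\delta$ and a function $\varepsilon$ bounded away from zero on bounded sets. Reject $H_0$ if
$$\tilde S_p>c_n^p(D_{\hat\jmath},\alpha_{\hat\jmath}).$$
This test has level at most $\alpha$ for all $n$ and $m$, every initial distribution, and every $\mathbb P$-invariant $K$ that satisfies Assumption 1 with $(\delta,\varepsilon)$.

**Remark 1.**

(a) **Computability.** If $D$ lies in a ball of radius $R\ge\delta$, then
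$$\Delta_D\le d\log(R/\delta)+\sup_{D^\delta}\log q-\inf_{D^\delta}\log q .$$
So the threshold needs no normalizing constant. An energy barrier enters $\Delta_D$ linearly, whereas it typically enters the mixing time exponentially.

(b) **Power.** Fix $j$, and let $K$ be an alternative satisfying Assumption 1 with $(\delta,\varepsilon)$. Combine (1), Theorem 2(b), and Markov's inequality applied to (8) below. Outside an event of probability $2\beta$, the test rejects whenever the trajectory stays in $D_j$ and
$$G_n>c_n^p(D_j,\alpha_j)+c_n^q(D_j,\beta)+\sqrt{\sup\nolimits_{D_j}h_p(x,x)/(m\beta)} .$$

The second test needs no knowledge of $\delta$ or $\varepsilon$. Let $\omega^{(1)},\dots,\omega^{(B)}$ be independent sign sequences, independent of the data and landmarks. Each starts from a uniform sign and flips with probability $a_n\in(0,1/2]$ at every step. Put
$$\tilde S_p^{(i)}=\Big\|\Pi_m\frac1n\sum_{t=1}^n\omega_t^{(i)}\xi_p(X_t)\Big\|,$$
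and reject if $1+\#\{i:\tilde S_p^{(i)}\ge\tilde S_p\}\le\alpha(B+1)$. This is the Nyström bootstrap of Kalinke et al. (2025), run with the slowly flipping signs of Chwialkowski et al. (2016).

**Theorem 3 (Validity of the Nyström bootstrap).** Let Assumption 1 hold. Fix $B$, and let $m\to\infty$, $a_n\to0$, and $na_n\to\infty$. The following hold for $X_1\sim\mathbb Q$, and also for Lebesgue-almost every fixed starting point.

(a) Suppose $H_0$ holds and $V<\infty$. Then
$$\sqrt n\big(\tilde S_p,\tilde S_p^{(1)},\dots,\tilde S_p^{(B)}\big)\Rightarrow\big(\|Z_0\|,\dots,\|Z_B\|\big),$$
where the $Z_i$ are independent $\mathcal N(0,\Sigma)$ elements of $\mathcal H$ and $\operatorname{tr}\Sigma\le32V$. If $\Sigma\ne0$, the rejection probability tends to $\lfloor\alpha(B+1)\rfloor/(B+1)$. The condition $\Sigma\ne0$ is automatic if $K$ is reversible and $h_p\not\equiv0$.

(b) If $\mathbb E_{\mathbb Q}h_p(X,X)<\infty$, $S_p(\mathbb Q)>0$, and $\alpha(B+1)\ge1$, the rejection probability tends to one.

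For translation-invariant $k$, Lemma B.5 gives $V<\infty$ throughout Example 1(c). Theorem 3 thus covers RWM and MALA on every target with a Lipschitz score. This includes the Cauchy law, for which RWM is not geometrically ergodic.

### 4.4 Lower Bounds

Let $A(x)=K(x,\mathbb R^d\setminus\{x\})$ be the probability of moving. Let $\mathrm{ESJD}=\mathbb E|X_1-X_0|^2$ be the stationary expected squared jump distance. Below, $X,X'\sim\mathbb P$ are independent. The next result shows that each of the two terms of $V$ has a necessary counterpart.

**Theorem 4 (Lower bound).** Let $K$ be $\mathbb P$-reversible and $X_1\sim\mathbb P$. Assume that $h_p(X,X)$, $k(X,X)$, and $|X|^2$ are integrable. Then, for every $n$,
$$n\,\mathbb E\hat S_p^2+\mathbb Eh_p(X,X)\ \ge\ \max\left\{\mathbb E\frac{h_p(X,X)}{2A(X)+1/n},\ \frac{d^2\,\mathbb Ek(X,X')}{\mathrm{ESJD}/2+\operatorname{tr}\operatorname{Cov}(X)/n}\right\}.$$

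**Corollary 3 (Exact order for RWM and MALA).** Let $\nabla\log p$ be $L$-Lipschitz. Let $k$ be translation invariant, with $k(x,x)=1$ and $\|\nabla_xk(\cdot,x)\|^2=\kappa d$. Run RWM or MALA from $X_1\sim\mathbb P$ with $\sigma^2\le1/(8d(L+\kappa))$. Then $V\le200\,d/\sigma^2$. If, moreover, $\mathbb Ek(X,X')\ge1/2$ and $n\ge4\operatorname{tr}\operatorname{Cov}(X)/(d\sigma^2)$, then
$$\mathbb E\hat S_p^2\asymp\frac d{n\sigma^2}.$$

**Remark 2.**

(a) **KSD does not measure mixing.** For $R\ge1$, compare the targets $\mathcal N(0,I_d)$ and $\frac12\mathcal N(-R\mathbf u_1,I_d)+\frac12\mathcal N(R\mathbf u_1,I_d)$. Both have $R^2$-Lipschitz scores. Take $k(x,y)=\exp\big(-|x-y|^2/(3d+3R^2)\big)$ and $\sigma^2=1/(16dR^2)$. Once $n\ge64R^2(d+R^2)$, both chains have $\mathbb E\hat S_p^2\asymp d^2R^2/n$, although the second needs time exponential in $R^2$ to change mode. The blindness of KSD to the weights of separated modes is known (Wenliang and Kanagawa, 2020). Corollary 3 identifies what KSD measures instead.

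(b) **Optimality among all tests.** Let $\delta\le1$, let $\varepsilon\le1/2$ be constant, and put $\rho=\sqrt{1-\delta^2}$. Consider the chain that moves to $\mathcal N(\theta+\rho(x-\theta),\delta^2I_d)$ with probability $2\varepsilon$ and otherwise stays. It preserves $\mathcal N(\theta,I_d)$ and satisfies Assumption 1 by (3). By the chain rule and $1-\rho\le\delta^2$, the Kullback–Leibler divergence of its stationary path from the path with $\theta=0$ is at most $|\theta|^2(1/2+n\varepsilon\delta^2)$. So, for $n\varepsilon\delta^2\ge1$, no test detects $|\theta|=o((n\varepsilon\delta^2)^{-1/2})$. This matches the dependence of Theorem 2(a) on $n$, $\varepsilon$, and $\delta$.

## 5 LIMITATIONS

The finite-sample test needs known values of $(\delta,\varepsilon)$, and its constants are conservative. We report no experiments. Corollary 1(b) and Theorem 3 concern a fixed chain and are not uniform in $K$. Under an alternative, the speed at which $G_n$ approaches $S_p(\mathbb Q)$ does depend on mixing. Single-coordinate updates and samplers that retain momentum are not covered as stated. Finally, these are tests for bias: by Remark 2(a), passing them does not show that a chain has converged.

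## A PROOFS

Unless stated otherwise, $(X_t)_{t\in\mathbb Z}$ is the stationary chain and $\mathcal F_t=\sigma(X_s:s\le t)$. Functions on $\mathbb R^d$ are integrated against $\mathbb Q$.

### A.1 Proof of Theorem 1

We construct scalar flows by duality and then assemble them without loss in the dimension.

**Step 1 (Scalar flows).** Fix $e\in\mathcal H$ and let $f=\chi e$. Then $T_qf=\langle e,\xi^\chi\rangle$ almost everywhere, and
$$w_f:=2|T_qf|+2|f|/\delta\le\|e\|\,w .$$
Let $\mathcal J_f$ be the set of scalar flows that satisfy, almost everywhere,
$$|J(x,y)|\le\frac{w_f(x)}{\varepsilon(x)},\qquad\int|J(x,y)|K(x,dy)\le w_f(x).$$
These bounds imply $\int J(x,y)^2K(x,dy)\le w_f(x)^2/\varepsilon(x)$. We claim that $T_qf\in\partial\mathcal J_f:=\{\partial J:J\in\mathcal J_f\}$.

The set $\mathcal J_f$ is convex, closed, and bounded in $L^2(\Lambda)$, and $\partial:L^2(\Lambda)\to L^1(\mathbb Q)$ is bounded. Hence $\partial\mathcal J_f$ is convex and weakly compact. If the claim fails, the Hahn–Banach theorem gives a bounded Borel function $g$ with
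$$\mathbb E[g\,T_qf]>\sup_{J\in\mathcal J_f}\mathbb E\big[J(X_0,X_1)(g(X_0)-g(X_1))\big]. \tag{5}$$

Put $\Gamma_x(z)=|g(x)-g(z)|$ and $\tau(x)=\inf\{t\ge0:K(x,\{\Gamma_x>t\})\le\varepsilon(x)\}$. Then
$$K(x,\{\Gamma_x>\tau(x)\})\le\varepsilon(x)\le K(x,\{\Gamma_x\ge\tau(x)\}).$$
So there is a Borel function $c(x)\in[0,1]$ for which
$$\eta(x,z)=\mathbf 1\{\Gamma_x(z)>\tau(x)\}+c(x)\mathbf 1\{\Gamma_x(z)=\tau(x)\}$$
has $K(x,\cdot)$-integral $\varepsilon(x)$. Define the bounded Borel function
$$r(x)=\frac1{\varepsilon(x)}\int\eta(x,z)\Gamma_x(z)K(x,dz)=\tau(x)+\frac1{\varepsilon(x)}\int(\Gamma_x(z)-\tau(x))_+K(x,dz).$$
The second form shows that $\int\Gamma_x\,d\nu\le r(x)$ for every probability measure $\nu\le K(x,\cdot)/\varepsilon(x)$.

Let $|x-y|\le\delta$. By Assumption 1, applied in both orders, $K(x,\cdot)\wedge K(y,\cdot)$ has mass at least $\max(\varepsilon(x),\varepsilon(y))$. Normalizing it to a probability measure $\nu$ gives
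$$|g(x)-g(y)|\le\int(\Gamma_x+\Gamma_y)\,d\nu\le r(x)+r(y).$$
Lemma B.2 now yields $\mathbb E[g\,T_qf]\le\mathbb E[r\,w_f]$. However, the flow
$$J(x,z)=\frac{w_f(x)}{\varepsilon(x)}\,\eta(x,z)\operatorname{sign}(g(x)-g(z))$$
belongs to $\mathcal J_f$ and gives the value $\mathbb E[r\,w_f]$ on the right of (5). This contradiction proves the claim.

**Step 2 (Vector-valued flows).** Let $(e_j)$ be an orthonormal basis of $\mathcal H$, and let $\omega$ be uniform on $\{-1,1\}^N$. For each $\omega$, Step 1 applied to $f_\omega=\chi\sum_{j\le N}\omega_je_j$ gives a flow $J_\omega$. Define
$$J^{(N)}=\sum_{j\le N}\mathbb E_\omega[\omega_jJ_\omega]\,e_j .$$
By linearity, $\partial J^{(N)}=\sum_{j\le N}\langle e_j,\xi^\chi\rangle e_j$. By Bessel's inequality, $\|J^{(N)}\|^2\le\mathbb E_\omega J_\omega^2$ pointwise.

The reproducing property gives $\sum_j|e_j(x)|^2=d\,k(x,x)$. Minkowski's inequality therefore yields $\mathbb E_\omega w_{f_\omega}^2\le w^2$. Thus $J^{(N)}$ satisfies both inequalities in (4).

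These inequalities define a closed, convex, bounded subset of $L^2(\Lambda;\mathcal H)$. Any weak limit point of $(J^{(N)})$ lies in this set and has divergence $\xi^\chi$. If $\mathcal H$ is finite-dimensional, take $N=\dim\mathcal H$ instead. The last statement of the theorem follows from $w^2\le8v$ when $\chi\equiv1$. ∎

### A.2 Proof of Theorem 2

For a flow $J$, write
$$J_t=J(X_t,X_{t+1}),\qquad F_t=J^+(X_t)-J_t,\qquad R_t=J_t-J^-(X_{t+1}).$$
By the Markov property, $\mathbb E[F_t\mid\mathcal F_t]=0$ and $\mathbb E[R_t\mid X_{t+1},X_{t+2},\dots]=0$. We obtain a forward–backward martingale decomposition of the type introduced by Lyons and Zheng (1988):
$$\sum_{t=1}^n\partial J(X_t)=\Big(-J^-(X_1)+\sum_{t=1}^{n-1}F_t\Big)+\Big(J^+(X_n)+\sum_{t=1}^{n-1}R_t\Big). \tag{6}$$

**Part (a).** Assume $V<\infty$ and take $\chi\equiv1$ in Theorem 1. Each bracket in (6) is a sum of $n$ orthogonal terms with second moments at most $\|J\|_2^2\le8V$. Hence $n^2\,\mathbb E\hat S_q^2\le32nV$, and (1) completes the proof.

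**Part (b).** Write $\epsilon=\varepsilon_D$ and $W=\sqrt{20v_D}$. We may assume $W>0$.

*Localization.* Take $\chi=(1-\operatorname{dist}(\cdot,D)/\delta)_+$. Then $\xi^\chi=\xi_q$ on $D$, and $w=0$ outside $D^\delta$. On $D^\delta$,
$$w(x)\le2\sqrt{h_q(x,x)}+4\sqrt{d\,k(x,x)}/\delta\le W .$$
The flow from Theorem 1 therefore has $\|J_t\|\le W/\epsilon$ and $\mathbb E[\|J_t\|^2\mid\mathcal F_t]\le W^2/\epsilon$.

*Stationary start.* We show that, for $N\ge1$ and $\ell\ge1$,
$$\Pr\Big(X_1,X_N\in D,\ \Big\|\sum_{t=1}^N\xi^\chi(X_t)\Big\|>5W\sqrt{N\ell/\epsilon}\Big)\le6\,\mathbb Q(D)e^{-\ell}. \tag{7}$$
Since $\|\xi^\chi\|\le W$, the event is empty unless $\ell<\epsilon N/25$, which we now assume. Sums in this step run over $1\le t<N$.

Let $Y_t=\epsilon^2\|J_t\|^2/W^2\in[0,1]$ and $\bar Y_t=\mathbb E[Y_t\mid X_{t+1}]$. Note that $\mathbb E[Y_t\mid\mathcal F_t]\le\epsilon$. On $[0,1]$ we have $e^y\le1+(e-1)y$ and $e^{-y}\le1-(1-1/e)y$. Conditioning successively forward and backward gives
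$$\mathbb E\big[e^{\sum Y_t}\mid X_1\big]\le e^{(e-1)\epsilon N},\qquad\mathbb E\big[e^{(1-1/e)\sum\bar Y_t-\sum Y_t}\mid X_N\big]\le1 .$$
Outside two events, each of conditional probability at most $e^{-\ell}$, we thus have
$$\sum\bar Y_t\le\frac{(e-1)\epsilon N+2\ell}{1-1/e}\le3\epsilon N .$$
In that case the predictable variation of the backward martingale $\sum R_t$ is at most $3NW^2/\epsilon$. That of $\sum F_t$ is always at most $NW^2/\epsilon$. All increments are bounded by $2W/\epsilon$.

Apply Theorem C.1 to $\sum F_t$ given $X_1$, and to $\sum R_t$ given $X_N$. Outside two further events, each of conditional probability at most $2e^{-\ell}$, the norm in (7) is by (6) at most
$$(\sqrt2+\sqrt6)\,W\sqrt{N\ell/\epsilon}+\Big(\frac83+2\Big)\frac{W\ell}\epsilon\le5W\sqrt{N\ell/\epsilon}.$$
Each of the four conditional bounds is integrated only over $\{X_1\in D\}$ or $\{X_N\in D\}$. This proves (7).

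*Arbitrary start.* Let $\ell=\Delta_D+\log(12/(\epsilon\alpha))$ and $t_0=\lceil\log(2/\alpha)/\epsilon\rceil\le\ell/\epsilon$. A trajectory in $D$ has $\hat S_q\le\sqrt{v_D}$, so we may assume $n>23^2\ell/\epsilon$. Define
$$E=\Big\{X_{t_0+1},\dots,X_n\in D,\ \Big\|\sum_{t=t_0+1}^n\xi_q(X_t)\Big\|>5W\sqrt{n\ell/\epsilon}\Big\}.$$
For $t\le t_0+1$, let $\phi_t(x)$ be the probability of $E\cap\{X_t,\dots,X_{t_0}\in D\}$ for the chain started at $X_t=x$. Then $\phi_t=\mathbf 1_D\,K\phi_{t+1}$ for $t\le t_0$. By (7), $\int\phi_t\,d\mathbb Q\le6\,\mathbb Q(D)e^{-\ell}$.

For $x\in D$ and $y\in\mathbb B(x,\delta)$, Assumption 1 gives
$$K\phi_{t+1}(x)\le K\phi_{t+1}(y)+(1-\epsilon)\sup\phi_{t+1}.$$
Average over $y\sim\mathbb Q(\cdot\mid\mathbb B(x,\delta))$ and use $\mathbb QK=\mathbb Q$. This yields
$$\sup\phi_t\le6e^{\Delta_D-\ell}+(1-\epsilon)\sup\phi_{t+1}.$$
Iterating, $\sup\phi_1\le6e^{\Delta_D-\ell}/\epsilon+e^{-\epsilon t_0}\le\alpha$.

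Finally, if the trajectory stays in $D$ and $E$ fails, then
$$n\hat S_q\le t_0\sqrt{v_D}+5W\sqrt{n\ell/\epsilon}\le\Big(\frac1{23}+\sqrt{500}\Big)\sqrt{v_D\,n\ell/\epsilon}\le n\,c_n^q(D,\alpha).\qquad∎$$

### A.3 Proofs of Corollaries 1 and 2

Corollary 1(a) follows from $\tilde S_p\le\hat S_p$ and Theorem 2(a).

For part (b), the average of the landmark features lies in the range of $\Pi_m$. Given the trajectory, it is a mean of $m$ independent variables with expectation $\hat\mu=n^{-1}\sum_t\xi_p(X_t)$. Hence
$$\mathbb E\big[\hat S_p^2-\tilde S_p^2\mid X_1,\dots,X_n\big]=\mathbb E\big[\|(I-\Pi_m)\hat\mu\|^2\mid X_1,\dots,X_n\big]\le\frac1{mn}\sum_{t=1}^nh_p(X_t,X_t). \tag{8}$$
By Lemma B.3 and the ergodic theorem, $\hat S_p\to S_p(\mathbb Q)>0$ and $\hat S_q\to0$ almost surely. So $G_n\to S_p(\mathbb Q)$ by (1). Moreover, $0\le\hat S_p-\tilde S_p\le(\hat S_p^2-\tilde S_p^2)/\hat S_p=\mathcal O_P(1/m)$. Theorem 2(a) gives the claim.

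For Corollary 2, rejection with $\hat\jmath=j$ implies the event of Theorem 2(b) for $(D_j,\alpha_j)$. A union bound and $\sum_j\alpha_j=\alpha$ conclude the proof. ∎

### A.4 Proof of Theorem 3

Put $\omega^{(0)}\equiv1$ and $Z_{n,i}=n^{-1/2}\sum_t\omega_t^{(i)}\xi_p(X_t)$. For $i\ge1$, $\mathbb E\,\omega_s^{(i)}\omega_t^{(i)}=\rho^{|s-t|}$ with $\rho=1-2a_n$, and
$$\sum_{s,t\le n}\rho^{|s-t|}\le n/a_n. \tag{9}$$
Steps 1–4 prove (a) for a stationary start.

**Step 1 (Reduction to martingales).** By Theorem 1 and Lemma B.4, there is a stationary ergodic martingale difference sequence $(M_t)$ with
$$\psi(l):=\mathbb E\Big\|\sum_{t=1}^l(\xi_p(X_t)-M_t)\Big\|^2=o(l).$$
Let $\Sigma=\mathbb E[M_0\otimes M_0]$. Then $\operatorname{tr}\Sigma=\lim_nn\,\mathbb E\hat S_p^2\le32V$.

For $\eta>0$, choose $C_\eta$ with $\psi(l)\le\eta l+C_\eta$ for all $l$. A bootstrap sign sequence can be generated by cutting between consecutive times independently with probability $2a_n$, and giving the blocks independent uniform signs. Conditioning on the cuts,
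$$\mathbb E\Big\|\sum_{t=1}^n\omega_t^{(i)}(\xi_p(X_t)-M_t)\Big\|^2\le\eta n+C_\eta(1+2a_nn).$$
Since $a_n\to0$ and $\eta$ is arbitrary, we may replace $\xi_p(X_t)$ by $M_t$ in every $Z_{n,i}$.

**Step 2 (Joint limit).** Fix $f_0,\dots,f_B\in\mathcal H$. The variables $\zeta_{n,t}=n^{-1/2}\sum_i\omega_t^{(i)}\langle M_t,f_i\rangle$ are martingale differences for $\mathcal F_t$ enlarged by all the signs. The $\|M_t\|^2$ are identically distributed and integrable, so $\mathbb E\max_t\zeta_{n,t}^2\to0$.

In $\sum_t\zeta_{n,t}^2$, the diagonal terms converge to $\sum_i\langle f_i,\Sigma f_i\rangle$ by the ergodic theorem. An off-diagonal term has the form $n^{-1}\sum_t\omega_t^{(i)}\omega_t^{(j)}Y_t$, where $(Y_t)$ is stationary, integrable, and independent of the signs. Truncate $Y_t$ at level $c$. By (9), the truncated part has second moment at most $c^2/(na_n)\to0$. The remainder has $L^1$-norm at most $\mathbb E[|Y_0|\mathbf 1\{|Y_0|>c\}]$. So the off-diagonal terms vanish in probability, and Theorem C.2 gives convergence of all finite-dimensional projections.

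The part of each martingale sum outside $\operatorname{span}(e_1,\dots,e_N)$ has second moment $\sum_{j>N}\langle e_j,\Sigma e_j\rangle$. This tends to zero as $N\to\infty$, uniformly in $n$. Hence $(Z_{n,i})_i\Rightarrow(Z_i)_i$ in $\mathcal H^{B+1}$.

**Step 3 (Nyström projection).** Let $\mathcal H_0$ be the closed span of $\{\xi_p(x):x\in\mathbb R^d\}$. By the ergodic theorem, the chain spends a positive limiting fraction of time in every ball. Thus any fixed ball contains a landmark with probability tending to one.

By continuity of $\xi_p$, it follows that $\Pi_mf\to f$ in probability for $f=\xi_p(x)$. Projections are linear contractions, so this extends to all $f\in\mathcal H_0$, uniformly on compact sets. The $Z_{n,i}$ are tight in $\mathcal H_0$. Therefore $(I-\Pi_m)Z_{n,i}\to0$ in probability, which proves the stated limit.

**Step 4 (Level).** If $\Sigma\ne0$, the $\|Z_i\|$ are i.i.d. and have no atoms. The limiting rank of $\tilde S_p$ is then uniform, which gives the stated rejection probability.

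Suppose that $K$ is reversible and $h_p\not\equiv0$. Let $\mu\ne0$ be the spectral measure of $\xi_p$ for $K$ acting on $L^2(\mathbb P;\mathcal H)$. Then
$$n\,\mathbb E\hat S_p^2=\int\Phi_n\,d\mu,\qquad\Phi_n(\lambda)=\frac1n\sum_{s,t\le n}\lambda^{|s-t|}\ge0. \tag{10}$$
Lemma B.3 excludes the eigenvalue $-1$. Fatou's lemma then gives $\operatorname{tr}\Sigma\ge\int\frac{1+\lambda}{1-\lambda}\,d\mu>0$.

**Step 5 (Alternatives).** The ergodic theorem and the argument of Step 3 give $\tilde S_p\to S_p(\mathbb Q)>0$ in probability. By (9), $\mathbb E(\tilde S_p^{(i)})^2\le\mathbb E_{\mathbb Q}h_p(X,X)/(na_n)\to0$. This proves (b).

**Step 6 (Fixed start).** Let $x$ satisfy $\mathrm{TV}(K^l(x,\cdot),\mathbb Q)\to0$, which holds almost everywhere by Lemma B.3. Couple the chain from $x$ with a stationary chain so that they agree after time $l$, except with probability $\mathrm{TV}(K^l(x,\cdot),\mathbb Q)$. On the agreement event, their vectors $Z_{n,i}$ differ by $\mathcal O(n^{-1/2})$ and their ergodic averages have the same limits. Letting $l\to\infty$ transfers these limits to the chain from $x$. Steps 3–5 then give the same conclusions. ∎

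### A.5 Proof of Theorem 4

We first show that $1+\Phi_n(\lambda)\ge(1-\lambda+1/n)^{-1}$ on $[-1,1]$. This is clear for $\lambda\le0$ or $n=1$. Otherwise, the matrix $\mathbf R=(\lambda^{|s-t|})_{s,t\le n}$ is positive semidefinite, and $\mathbf z=(1,1-\lambda,\dots,1-\lambda,1)^\top$ satisfies $\mathbf R\mathbf z=(1+\lambda)\mathbf 1$. The inequality $(\mathbf 1^\top\mathbf R\mathbf z)^2\le(\mathbf 1^\top\mathbf R\mathbf 1)(\mathbf z^\top\mathbf R\mathbf z)$ gives
$$\Phi_n(\lambda)\ge\frac{1+\lambda}{1-\lambda+2\lambda/n}\ge\frac1{1-\lambda+1/n}.$$

By (10) and the Cauchy–Schwarz inequality, every nonzero $\Psi\in L^2(\mathbb P;\mathcal H)$ satisfies
$$n\,\mathbb E\hat S_p^2+\mathbb Eh_p(X,X)\ge\big\langle\xi_p,\big((1+\tfrac1n)I-K\big)^{-1}\xi_p\big\rangle_{L^2}\ge\frac{(\mathbb E\langle\xi_p,\Psi\rangle)^2}{\frac12\mathbb E\|\Psi(X_1)-\Psi(X_0)\|^2+\mathbb E\|\Psi\|^2/n}.$$

For the first bound, take $\Psi=\xi_p/(2A+1/n)$. Reversibility gives $\frac12\mathbb E\|\Psi(X_1)-\Psi(X_0)\|^2\le2\,\mathbb E[A\|\Psi\|^2]$. The denominator is thus at most $\mathbb E\langle\xi_p,\Psi\rangle$, and the bound follows.

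For the second bound, let $\mu_k=\mathbb Ek(\cdot,X)$, so that $\|\mu_k\|_{\mathcal H_k}^2=\mathbb Ek(X,X')$. Take $\Psi(x)=\mu_k\,(x-\mathbb EX)\in\mathcal H$. By Lemma B.1,
$$\mathbb E\langle\xi_p,\Psi\rangle=\sum_{i=1}^d\mathbb E\big[\langle X-\mathbb EX,\mathbf u_i\rangle\,T_p(\mu_k\mathbf u_i)(X)\big]=-d\,\|\mu_k\|_{\mathcal H_k}^2 .$$
The denominator equals $\|\mu_k\|_{\mathcal H_k}^2(\mathrm{ESJD}/2+\operatorname{tr}\operatorname{Cov}(X)/n)$. If either choice of $\Psi$ is zero, the corresponding bound is trivial. ∎

### A.6 Proof of Corollary 3

Here $h_p(x,x)=|s(x)|^2+\kappa d$ and $d(2L+\kappa)\le1/(4\sigma^2)$. Let $U=|s(X)|^2/(Ld)$. Lemma B.5 gives $\mathbb Ee^{3U/8}\le2$, and $Ue^{U/64}\le2e^{3U/8}$. With (2),
$$V=6\,\mathbb E\big[(LdU+\kappa d+16d/\sigma^2)e^{U/64}\big]\le12\,(2Ld+\kappa d+16d/\sigma^2)\le200\,d/\sigma^2 .$$
Theorem 2(a) gives the upper bound.

Both samplers are reversible. Since $\mathbb E|s|^2\le2Ld$, they satisfy $\mathrm{ESJD}\le\sigma^2d+\sigma^4\mathbb E|s|^2/4\le\frac{17}{16}\sigma^2d$. The second denominator in Theorem 4 is therefore at most $\sigma^2d$, and
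$$n\,\mathbb E\hat S_p^2\ge\frac d{2\sigma^2}-d(2L+\kappa)\ge\frac d{4\sigma^2}.\qquad∎$$

## B AUXILIARY RESULTS

In Lemmas B.1 and B.2, $f:\mathbb R^d\to\mathbb R^d$ is locally Lipschitz, with $|f|$ and $T_qf$ in $L^2(\mathbb Q)$.

**Lemma B.1 (Integration by parts).** For every Lipschitz $\varphi\in L^2(\mathbb Q)$, $\mathbb E[\varphi\,T_qf]=-\mathbb E\langle f,\nabla\varphi\rangle$. In particular, $\mathbb E\,T_qf=0$.

*Proof.* Since $q\,T_qf=\operatorname{div}(qf)$, the identity holds for compactly supported $\varphi$. In general, multiply $\varphi$ by $\min(1,(2-|x|/R)_+)$ and use dominated convergence as $R\to\infty$. ∎

The next hypothesis is a fixed-scale form of the pointwise gradients of Hajłasz (1996). The separated sets in the proof are the standard device of conductance arguments (Lovász, 1999).

**Lemma B.2 (Pairing bound).** Let $g$ and $r\ge0$ be bounded Borel functions with $|g(x)-g(y)|\le r(x)+r(y)$ whenever $|x-y|\le\delta$. Then
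$$|\mathbb E[g\,T_qf]|\le2\,\mathbb E\big[r\,(|T_qf|+|f|/\delta)\big].$$

*Proof.* For $t\in\mathbb R$, the sets $E_t^+=\{g-r>t\}$ and $E_t^-=\{g+r<t\}$ are at distance at least $\delta$. Let $\varphi_t=(1-\operatorname{dist}(\cdot,E_t^+)/\delta)_+$, with $\varphi_t=0$ if $E_t^+$ is empty.

On $E_t^+\cup E_t^-$, the function $\varphi_t$ equals $\mathbf 1\{g>t\}$. Its gradient vanishes there, because those points are extrema. On the complement $\{|g-t|\le r\}$, we have $|\mathbf 1\{g>t\}-\varphi_t|\le1$ and $|\nabla\varphi_t|\le1/\delta$. By Lemma B.1,
$$|\mathbb E[\mathbf 1\{g>t\}T_qf]|=\big|\mathbb E[(\mathbf 1\{g>t\}-\varphi_t)T_qf]-\mathbb E\langle f,\nabla\varphi_t\rangle\big|\le\mathbb E\big[\mathbf 1\{|g-t|\le r\}(|T_qf|+|f|/\delta)\big].$$
Since $\mathbb E\,T_qf=0$, we have $\mathbb E[g\,T_qf]=\int\mathbb E[\mathbf 1\{g>t\}T_qf]\,dt$. Integrating the bound over $t$ proves the claim. ∎

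**Lemma B.3 (Ergodicity without a rate).** Under Assumption 1, $\mathrm{TV}(K^l(x,\cdot),\mathbb Q)\to0$ for almost every $x$. Hence $\beta_l:=\int\mathrm{TV}(K^l(x,\cdot),\mathbb Q)\,\mathbb Q(dx)$ decreases to zero, and the stationary chain is ergodic.

*Proof.* Suppose that $E\ne\emptyset$, that $K(x,E')=1$ for all $x\in E$, and that $\mathbb Q(E)=\mathbb Q(E')$. We claim that $\mathbb Q(E)=1$.

Invariance gives $K(y,E')=0$ for almost every $y\notin E$. Assumption 1 gives $K(y,E')>0$ for all $y\in E^\delta$. So $E^\delta\setminus E$ is Lebesgue-null. The open set $E^\delta$ is then contained in $\overline E$, and hence equal to it. By connectedness, $E^\delta=\mathbb R^d$, which proves the claim.

For a set $C$ with $\mathbb Q(C)>0$, take $E=E'=\{x:K^l(x,C)=0\text{ for all }l\ge1\}$. If $E$ were nonempty, the claim would give $\mathbb Q(C)=\mathbb QK(C)=0$. So the chain is irreducible. The classes of a periodic cycle have equal mass by invariance, so the claim also excludes periodicity. Theorem C.3 applies. ∎

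Conditioning on both endpoints of a block, as in the next proof, is an idea of Peligrad (2020). Related scalar central limit theorems are due to Chen (1999).

**Lemma B.4 (Martingale approximation).** Under Assumption 1, let $J$ be an $\mathcal H$-valued flow. There is a square-integrable $(\mathcal F_t)$-martingale difference sequence $M_t=M\circ\theta^t$, where $\theta$ is the shift, such that $\mathbb E\|\sum_{t=1}^n(\partial J(X_t)-M_t)\|^2=o(n)$.

*Proof.* Let $\|Y\|_*=\limsup_nn^{-1/2}\|\sum_{t=1}^nY\circ\theta^t\|_2$, and write $Y\sim Y'$ if $\|Y-Y'\|_*=0$. By telescoping, $Y\sim Y\circ\theta$ for every $Y\in L^2$.

Let $\mathcal M$ be the closed space of $\mathcal F_0$-measurable $M\in L^2$ with $\mathbb E[M\mid\mathcal F_{-1}]=0$. On $\mathcal M$, $\|\cdot\|_*=\|\cdot\|_2$. By completeness, it suffices to approximate $\partial J(X_0)$ by elements of $\mathcal M$ in $\|\cdot\|_*$.

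Use the notation of Section A.2, and put $U_b=R_0+\dots+R_{b-1}$ and $\bar U_b=\mathbb E[U_b\mid X_0,X_b]$. Then
$$\partial J(X_0)\sim F_0+R_0\sim\Big(F_0+\frac{U_b-\bar U_b}b\Big)+\frac{\bar U_b}b .$$
The bracket is $\mathcal F_b$-measurable and has mean zero given $\mathcal F_0$. It is thus a sum of $b$ shifts of elements of $\mathcal M$, and so is equivalent to an element of $\mathcal M$.

Since $\mathbb E[\bar U_b\mid X_b,X_{b+1},\dots]=0$, the variables $\bar U_b\circ\theta^{jb}$, $j\in\mathbb Z$, are orthogonal. Splitting times into residue classes modulo $b$ gives $\|\bar U_b/b\|_*\le\|\bar U_b\|_2/\sqrt b$. It remains to show that the right side tends to zero.

The linear map $J\mapsto\bar U_b/\sqrt b$ is an $L^2$-contraction, so we may assume that $J$ is bounded. Fix $l$, and for $b>2l$ put
$$Y=b^{-1/2}\sum_{t=l}^{b-l-1}R_t,\qquad Y'=\mathbb E[Y\mid X_0,X_b].$$
Then $\|\bar U_b/\sqrt b-Y'\|_2\le\sqrt{2l/b}\,\|J\|_2$. By Theorem C.1, $\mathbb E\|Y'\|^4\le\mathbb E\|Y\|^4\le C$, where $C$ depends only on $\sup\|J\|$.

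By the Markov property, the joint law of $(X_0,X_b)$ and $(X_l,\dots,X_{b-l})$ is within total variation $3\beta_l$ of the product of its two marginals. Under the product law, $\langle Y,Y'\rangle$ has mean zero. Under both laws, it has second moment at most $C$. The Cauchy–Schwarz inequality gives
$$\|Y'\|_2^2=\mathbb E\langle Y,Y'\rangle\le\sqrt{12\,C\beta_l}.$$
Let $b\to\infty$ and then $l\to\infty$, using Lemma B.3. ∎

The RWM part of the last lemma follows Andrieu et al. (2024).

**Lemma B.5 (Overlap of RWM and MALA).** In the setting of Example 1(c), Assumption 1 holds with (2). Moreover, $\mathbb E_{\mathbb P}\,e^{3|s|^2/(8Ld)}\le2$ and $\mathbb E_{\mathbb P}|s|^2\le2Ld$.

*Proof.* The map $\Theta(x)=x+s(x)/(2L)$ satisfies $|\Theta x-\Theta y|\ge|x-y|/2$, so $\int p(\Theta x)\,dx\le2^d$. Since $s$ is $L$-Lipschitz, $p(\Theta x)\ge p(x)e^{3|s(x)|^2/(8L)}$. Both moment bounds follow by Jensen's inequality.

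Now let $|x-x'|\le\sigma/4$. For either sampler, (3) shows that the two proposal laws have total variation distance at most $0.11$.

*RWM.* From any point $x$, the acceptance probability is at least
$$\mathbb E\big[\mathbf 1\{\langle Z,s(x)\rangle\ge0\}e^{-L\sigma^2|Z|^2/2}\big]\ge\tfrac12e^{-1/16}>0.46 .$$
By symmetry, suppose $p(x)\ge p(x')$. Every proposed point is then at least as likely to be accepted from $x'$ as from $x$. The two transition laws therefore share mass at least $0.46-0.11>1/6$.

*MALA.* The logarithm of the acceptance ratio for a move from $x$ to $y$ is
$$\log\frac{p(y)}{p(x)}-\frac12\langle y-x,s(x)+s(y)\rangle-\frac{\sigma^2}8\big(|s(y)|^2-|s(x)|^2\big).$$
The first two terms sum to at least $-\frac L2|y-x|^2$. The third is at least $-\frac L8(\sigma^4|s(x)|^2+2|y-x|^2)$.

The event $|Z|^2\le4d$ has probability at least $3/4$. On it, $|y-x|^2\le8\sigma^2d+\sigma^4|s(x)|^2/2$, so the logarithm is at least
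$$-6L\sigma^2d-\frac L2\sigma^4|s(x)|^2\ge-\frac34-\frac{|s(x)|^2}{128Ld}.$$
The same bound holds from $x'$, and $|s(x')|^2\le2|s(x)|^2+L/64$. Hence a common part of the two proposals, of mass at least $1-0.11-1/2=0.39$, is accepted from both points with probability at least $\exp(-0.76-|s(x)|^2/(64Ld))$. Finally, $0.39\,e^{-0.76}>1/6$. ∎

## C EXTERNAL STATEMENTS

**Theorem C.1 (Pinelis, 1994, Theorem 3.4).** Let $Y_1,\dots,Y_N$ be martingale differences for a filtration $(\mathcal G_t)$, with values in a separable Hilbert space and $\|Y_t\|\le a$. For $b,\ell>0$,
$$\Pr\Big(\Big\|\sum_tY_t\Big\|>\sqrt{2b\ell}+\frac{2a\ell}3,\ \ \sum_t\mathbb E[\|Y_t\|^2\mid\mathcal G_{t-1}]\le b\Big)\le2e^{-\ell}.$$
This is the Bernstein form of the cited bound, applied to the martingale stopped before its predictable variation exceeds $b$.

**Theorem C.2 (McLeish, 1974, Theorem 2.3).** Let $(\zeta_{n,t})$ be a real martingale difference array. Suppose that $\mathbb E\max_t\zeta_{n,t}^2\to0$ and that $\sum_t\zeta_{n,t}^2$ converges in probability to a constant $c$. Then $\sum_t\zeta_{n,t}\Rightarrow\mathcal N(0,c)$.

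**Theorem C.3 (Roberts and Rosenthal, 2004, Theorem 4).** Let $K$ be a $\phi$-irreducible Markov kernel on a countably generated space, with invariant probability measure $\mathbb Q$. Suppose there are no disjoint sets $E_1,\dots,E_r$ of positive $\mathbb Q$-measure, $r\ge2$, with $K(x,E_{i+1})=1$ for all $x\in E_i$ (indices modulo $r$). Then $\mathrm{TV}(K^l(x,\cdot),\mathbb Q)\to0$ for $\mathbb Q$-almost every $x$.
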